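# Tiering at All Prices: A Cubic Rate for Streaming Parametric Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a streaming solver for the parametric flow problem that underlies cache tiering. With Õ(T) passes over the queries and Õ(n) memory for n documents, it produces one ordering of the documents that serves every number of tiers and every choice of storage prices. Its error at a given price depends only on the documents whose critical price is within a factor e^{1/T} of that price. As a result, the relative error averaged along the solution path is O(T⁻³), and so is the relative squared error of the dense decomposition. The relative error at every single price is O(T⁻²). Queries may request any number of documents.

## 1 Introduction

A search engine stores documents in nested caches, and a query is only as fast as the slowest document it needs. Leung, Quadrianto, Smola and Tsioutsiouliklis [1] replace the capacity constraints of this problem by prices. Their Lemma 3 shows that the resulting linear program has an integral optimum, and that this optimum is the best tiering for the capacities it uses. They approach it by stochastic subgradient descent with one variable per document. The guarantee for this kind of method decays like the inverse square root of the number of steps.

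Faster methods have been found since. With two tiers, unit weights and unit price, the problem is bipartite vertex cover, the dual of matching. For matching, the streaming algorithms of Assadi et al. [2] and Assadi [3] have relative error Õ(1/T) after T passes. Exact streaming methods for flows and matchings use polynomially many passes in the size of the graph [4, 5].

The solutions for all prices form a chain [6], which has recently been used for conformal prediction [7]. The chain is encoded by a minimum-norm vector ρ [8], also called the dense decomposition. On graphs, the accelerated method of Harb, Quanrud and Chekuri [9] approximates ρ with squared error decaying as T⁻². Nguyen and Ene [10] obtain linear convergence, with a number of sweeps that grows with the number of vertices.

We prove a constructive version of the result of [1] that holds for all prices at once. To our knowledge, it is the first method with a cubic rate on the solution path and only polylogarithmic dependence of the pass count on the size of the instance.

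- The vector ρ is found to relative ℓ₂ error ε in Õ(ε^{-2/3}) passes. The iteration bound in [9] is proportional to 1/ε.
- After a random rescaling of the prices by at most, say, one percent, Õ(ε^{-1/3}) passes give an integral tiering with expected relative error ε.
- Without rescaling, Õ(ε^{-1/2}) passes suffice for all prices simultaneously.

All three follow from one local error bound, Theorem 2. Proofs are collected in Appendix B.

## 2 The Tiering Problem

### 2.1 Model

Let D be a set of n documents. Query q requests a nonempty set D_q ⊆ D and has positive integer weight v_q. Let W = Σ_q v_q. We assume that every document is requested. The missed weight of a cache S is the submodular function

$$m(S)=\sum_{q:\,D_q\not\subseteq S}v_q .$$

A tiering is a chain S₁ ⊆ … ⊆ S_{k−1}, where S_t holds the first t tiers. For penalties p_t > 0 and prices λ_t ≥ 0, its cost is

$$\sum_t \big[p_t\,m(S_t)+\lambda_t|S_t|\big]. \tag{1}$$

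Up to an additive constant, this is the Lagrangian objective of [1]. Denote its minimum by OPT_λ.

We may assume that μ_t = λ_t/p_t is nonincreasing. Indeed, if μ_t < μ_{t+1}, then either enlarging S_t to S_{t+1} or shrinking S_{t+1} to S_t does not increase (1). The two terms can therefore be merged by adding their penalties and their prices (cf. [1, Lemma 6]). This leads to the one-parameter problem

$$c_\mu(S)=m(S)+\mu|S|,\qquad \mathrm{OPT}(\mu)=\min_S c_\mu(S).$$

A pass reads the records (v_q, D_q) in arbitrary order. Fix an integer T ≥ 2, let N be a sufficiently large fixed polynomial in nWT, and put

$$J=\lceil 8\log_2N\rceil,\qquad \eta=2^{-J},\qquad L=\ln(1/\eta).$$

Memory is counted in words of O(log N) bits, and Õ hides powers of log N. High probability means 1 − N^{−c} for any desired constant c.

### 2.2 Critical Prices

Let every query divide its weight among its documents, and let ρ be the resulting load vector of least Euclidean norm. We call ρ_d the *critical price* of d. The next statement is a case of Fujishige's theorem [8].

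**Lemma 1** *In an assignment with loads ρ, each query uses only documents of least load in D_q, and 1/n ≤ ρ_d ≤ W. The set {d : ρ_d > μ} minimizes c_μ, and OPT(μ) = Σ_d min(μ, ρ_d). For every S,*

$$c_\mu(S)-\mathrm{OPT}(\mu)\ \ge\ \sum_{d\notin S}(\rho_d-\mu)_++\sum_{d\in S}(\mu-\rho_d)_+ . \tag{2}$$

### 2.3 Main Result

Let n_T(μ) be the number of documents with |ln ρ_d − ln μ| ≤ 1/T. Given an ordering of D, let Ŝ(μ) be the shortest prefix that minimizes c_μ among prefixes.

**Theorem 2** *There is a randomized algorithm that uses Õ(T) passes, Õ(n) words and time polynomial in n, W and T. It returns an ordering of D and the missed weights of its prefixes. With high probability, for all μ > 0 simultaneously,*

$$c_\mu(\hat S(\mu))\ \le\ \mathrm{OPT}(\mu)+\frac{\mu\,n_T(\mu)}{T^2}. \tag{3}$$

Each document contributes to (3) on a price range of relative width only O(1/T). This supplies the third power of T.

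**Corollary 3** *Suppose that (3) holds. For any k, p and λ, take the tiering S_t = Ŝ(μ_t), and call its cost minus OPT_λ its excess.*

*(a) The excess is at most 2·OPT_λ/T².*

*(b) Let 0 < γ ≤ 1 and let u be uniform on [0, γ]. The expected excess at prices e^uλ is at most 11·OPT_λ/(γT³).*

*(c) The penalty Σ_t p_t m(S_t) exceeds the least penalty under the capacities |S_t| by at most the excess.*

*(d) The estimates ρ̃_d = sup{μ : d ∈ Ŝ(μ)} satisfy ‖ρ̃ − ρ‖₂² ≤ 5‖ρ‖₂²/T³.*

No further pass is needed when k, p or λ changes.

## 3 Streaming Solver

We first locate every critical price within a narrow window. We then build a solver whose error is proportional to the number of documents it is given, and run it on all windows in parallel.

We use the following form of spectral sparsification [11], combined with merge-and-reduce (see [12]). Suppose a weighted graph on s ≤ poly(N) vertices, with Laplacian 𝓛, arrives as a stream of poly(N) edges. One pass and Õ(s) words give, with high probability, a sparse graph whose Laplacian lies between 𝓛 and 2𝓛. In particular, each of its cuts is between one and two times the original cut.

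### 3.1 Data Reduction

**Lemma 4** *With Õ(T) passes and Õ(n) words we can compute, with high probability, a vector ρ̂ such that |ln ρ̂_d − ln ρ_d| ≤ 1/(4T) for every d.*

The proof uses the box-constrained Newton method of [13], which was brought to streaming in [2]. It also uses a level-set growth argument of the kind known from proportional allocation [14].

### 3.2 Tying Documents Together

In Sections 3.2–3.4 the price is fixed, and n and W refer to the instance at hand. By rescaling and splitting queries, we take the price to be 1 and 0 < v_q ≤ 1. We assume that n, W and the number of queries are at most N.

Add a dummy document 0, and write D⁺ = D ∪ {0} and D_q⁺ = D_q ∪ {0}. Set

$$\beta=1/(900L),\qquad K=8/\beta,\qquad \theta_j=2^{-j}\quad(1\le j\le J).$$

The solver will record pairs of documents that should move together. At each level j, every d ∈ D⁺ holds a distribution P_d on D⁺, called its *cloud*. Initially this is the point mass **1**_d. A fixed symmetric test calls two documents *far* at level j if their clouds have total variation distance above 1/4. It calls them *near* if the distance is below 1/5, and may give either answer in between.

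A far pair {d, d′} may be *inserted* into a list H_j. If d′ = 0, we replace P_d by **1**₀. If neither document is 0, we put P̄ = (P_d + P_{d′})/2 and set

$$P_d\leftarrow(1-\beta)\bar P+\beta\mathbf 1_d,\qquad P_{d'}\leftarrow(1-\beta)\bar P+\beta\mathbf 1_{d'} .$$

Let H be the disjoint union of the lists. For e = {d, d′} in H_j and a vector z, write θ_e = θ_j and z_e = |z_d − z_{d′}|. Every c ∈ D⁺ defines a vector of radii

$$\tau^c_d=K\Big(\eta+\sum_j\theta_j\,[\,c,d\text{ are far at level }j\,]\Big)\in[0,K].$$

Let 𝒯 be the convex hull of all such vectors, past and present. This set only grows.

**Lemma 5** *At all times |H_j| ≤ 450nL. There is a linear map Y: ℝ^H → ℝ^{D⁺}, with nonnegative coefficients that do not decrease in time, such that the following hold for s ≥ 0.*

*(i) Y(s)₀ = 0 and Σ_d Y(s)_d ≤ K Σ_e s_e.*

*(ii) Let z ∈ [0,1]^{D⁺} satisfy z_e ≤ θ_e + s_e for all e ∈ H, and let τ ∈ 𝒯. Then some y ∈ [0,1] satisfies |z_d − y| ≤ τ_d + Y(s)_d for all d.*

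The bound on |H_j| adapts the entropy argument for the cut-matching game [15].

### 3.3 Smoothing

For an accuracy ε ∈ [1/N, 1], put

$$B=5L^3,\qquad \Gamma=1100,\qquad \delta=\frac{\sqrt\varepsilon}{CL^7},\qquad \Lambda=\Gamma B\delta .$$

The absolute constant C is chosen so that Λ(K+1) ≤ 1.

Pairs are *live* when inserted and may later be *retired* permanently. Let b = min(1, Y(**1**_{retired})), coordinatewise. Let Π_q be the set of distributions on D_q⁺ whose entries are all at least η. With Ent denoting entropy, define

$$r_d(\pi)=\pi_d\,(1+\mathrm{Ent}(\pi))+3L^2\pi_d\ln(1/\pi_d).$$

On Π_q we have π_d ≤ r_d(π) ≤ Bπ_d. Adding a large entropy term to control a product term is reminiscent of Sherman's regularizer [16].

For x with x₀ = 0, we replace the maximum of x over D_q⁺ by

$$\phi_q(x)=\max_{\pi\in\Pi_q}\min_{\tau\in\mathcal T}\Psi_q(x,\pi,\tau),\qquad 
\Psi_q=\langle\pi,x-\Lambda b\rangle+\Gamma\delta\sum_{d\in D_q^+}(\tau_d+b_d)\,r_d(\pi).$$

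The function φ_q is nondecreasing in x. It is *nonincreasing in time*, because 𝒯 and b grow and Γδ·r_d(π) ≤ Λπ_d.

**Lemma 6** *The function Ψ_q is concave in π, so it has a saddle point (π, τ) at any w. Suppose that a ≥ 0, that z₀ = a₀ = 0, and that some y satisfies |z_d − y| ≤ τ_d + b_d + a_d on D_q⁺. Then*

$$\phi_q\big((1-\delta)w+\delta(z-a)\big)\le(1-\delta)\phi_q(w)+\delta\Big[\langle\pi,\,z+3a+2\Lambda\tau\rangle+\tfrac18V_q(z)\Big],$$

*where V_q(z) = Σ_{d,d′} π_d π_{d′} |z_d − z_{d′}|.*

### 3.4 Online Algorithm

Put κ = K(1+6J), A_t = (1−δ)^{−t} and α_t = δA_{t+1}. We run passes t = 0, 1, … as long as A_{t+1} ≤ 1/(ΛKδ). This gives Õ(ε^{-1/2}) passes and ensures that α_tκ ≤ 1/δ.

Each pair e has a counter U_e, initially zero. The tolls h below keep loads small, as exponential prices do in online routing [17].

**Algorithm 1**

Start with x_d = −1 for d ∈ D. In pass t:

1. Set g = 0, h₀ = 0 and h_d = η for d ∈ D.
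2. For each query q:
   - Find a saddle point (π_q, τ_q) at w_q = x − h, using the current 𝒯 and b.
   - Add v_qπ_q to g. Multiply h_d by 1 + v_qπ_{qd} for each d ∈ D_q.
   - Feed the weighted edges that define v_qV_q to this pass's sparsifier.
   - For each level j, with probability α_t v_q δθ_j/(8J), draw d and d′ independently from π_q. Insert the pair into H_j if it is far at that level.
3. Let V_t = Σ_q v_qV_q. The sparsifier gives Ṽ with V_t ≤ Ṽ ≤ 2V_t, by integrating the cut bounds over level sets. Find a saddle point of
$$M(z,\xi)=\langle g,z\rangle+\sum_{d\in D}(1-z_d)+\tfrac18\tilde V(z)+\sum_{e\text{ live}}\xi_e(z_e-\theta_e),$$
minimizing over z ∈ [0,1]^{D⁺} with z₀ = 0 and maximizing over 0 ≤ ξ_e ≤ κ.
4. Let a = Y(s), where s_e = (z_e − θ_e)₊ for live pairs and s_e = 0 otherwise. Set x ← (1−δ)(x−h) + δ(z−a).
5. Add α_tξ_e to U_e for each live e. Retire e if U_e ≥ 1/(δθ_e).

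Finally, sort D by increasing (x − Λb)₊ and find the best prefix in one more pass.

**Lemma 7** *The set returned by Algorithm 1 has expected cost at most OPT(1) + O(εn). Consequently, at price ν we can achieve additive error ενn with high probability, using Õ(ε^{-1/2}) passes and Õ(n) words.*

### 3.5 Path Following

We obtain the other prices by bisection, as in exact parametric flow algorithms [6, 18]. For X ⊆ X′, let [X, X′] be the family of sets between them. The next lemma shows that errors only add up along a branch of the recursion.

**Lemma 8** *Suppose S minimizes c_ν on [X, X′] up to error e, and let Z ∈ [X, X′]. If μ ≥ ν, then c_μ(Z ∩ S) ≤ c_μ(Z) + e. If μ ≤ ν, then c_μ(Z ∪ S) ≤ c_μ(Z) + e.*

## 4 Discussion

Theorem 2 shows that a price is difficult only if many documents are nearly critical at it. This cannot happen at many well-separated prices. If no document is nearly critical, the returned cache is exactly optimal.

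The cubic rate concerns the path. At a worst-case fixed price we prove only the quadratic rate, and we make no claim that either exponent is optimal. The improvement is in passes at near-linear memory. The work per query is polynomial, and far larger than in the solver of [1].

## A Practical Issues

### A.1 Memory

Algorithm 1 stores O(1) vectors, the sparsifier, and O(nL²) pairs with their counters and insertion order. Clouds are not stored. A backward sweep through H_j recovers any past or present cloud, and a forward sweep evaluates Y. Hence the polynomially many generators of 𝒯 can be enumerated in Õ(n) words.

For step 2, run projected supergradient ascent in π against best responses τ, and average the iterates. Projected subgradient methods also solve step 3 and the quadratic programs in Lemma 4. Each reaches additive accuracy ζ in time poly(N, 1/ζ) and Õ(n) words.

### A.2 Approximate Updates

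The proofs are written for exact optimizers. They use optimality only through comparisons of objective values, and each comparison loses O(ζ) for a ζ-accurate solution. All stored magnitudes, the number of updates, and the factors that multiply these losses are at most poly(N).

Taking ζ to be a sufficiently small inverse polynomial in N, and rounding to O(log N) bits, therefore preserves the bounds. The gap between 1/5 and 1/4 allows the test for far pairs to run at this precision too.

## B Proofs

**Lemma 1 (critical prices).**

**Proof** If a query used a document of nonminimal load, moving a little weight to a less loaded document would reduce the norm. Each query gives at least 1/n to one of its least loaded documents, so all loads lie in [1/n, W].

Documents outside S receive weight only from missed queries, so m(S) ≥ Σ_{d∉S} ρ_d. For S = {d : ρ_d > μ}, missed queries put all their weight outside S, so equality holds. The remaining claims follow. ■

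**Lemma 4 (data reduction).**

**Proof** Let x\* = −ln ρ. For 0 < τ ≤ 1 define

$$G(x)=\sum_qv_q\,\tau\ln\sum_{d\in D_q}e^{x_d/\tau}+\sum_de^{-x_d}.$$

This function is strictly convex and coercive. At its minimizer x^τ, the softmax assignment has loads exp(−x^τ_d). As in Lemma 1, they lie in [1/n, W]. We use only τ ≥ (40LT)⁻², so we may assume e^L ≥ 4n²W/τ.

(A) We show that ‖x^τ − x\*‖_∞ ≤ 4L√τ. Let x, x′ be these two vectors in either order, and let ℓ = e^{−x} and ℓ′ = e^{−x′} be their loads. Put σ = τL. Call d ∈ D_q *leading* for a vector if its coordinate is within σ of the maximum on D_q. In both assignments, each query puts all but a fraction τ/(4nW) of its weight on leading documents.

Let X_a = {d : x′_d − x_d > a}. If a query has an x-leading document in X_a, then all its x′-leading documents lie in X_{a−2σ}. So for nonempty X_a and a ≥ τ,

$$\ell'(X_{a-2\sigma})\ge \ell(X_a)-\frac{\tau}{2n}\ge\Big(e^a-\frac\tau2\Big)\ell'(X_a)\ge e^{a/2}\ell'(X_a).$$

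Let r = 2L√τ and suppose X_{2r} is nonempty. We can then apply this inequality at least r/(2σ) times with a ≥ r. The load grows by a factor of at least exp(r²/(4σ)) = e^L > nW, which is impossible.

(B) Suppose we know a cube of radius R = 14L√τ that contains x^τ. The Hessian of G is a grounded Laplacian, with edge weights v_qπ_{qd}π_{qd′}/τ and ground weights e^{−x_d}, where π_q is the softmax distribution. A move with ‖Δ‖_∞ ≤ τ/8 changes each weight by a factor of at most 2.

One pass gives ∇G(x) and a sparse matrix Q with ∇²G(x) ⪯ Q ⪯ 2∇²G(x). For such moves,

$$\langle\nabla G(x),\Delta\rangle+\tfrac18\Delta^{\!\top}Q\Delta\ \le\ G(x+\Delta)-G(x)\ \le\ \langle\nabla G(x),\Delta\rangle+\Delta^{\!\top}Q\Delta .$$

We minimize the right side over such moves that stay in the cube. Let Δ₀ = τ(x^τ − x)/(16R). The right side at Δ₀/8 equals one eighth of the left side at Δ₀. By convexity, the gap G(x) − G(x^τ) therefore shrinks by a factor 1 − τ/(128R).

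The initial gap is e^{O(L)}, so O(L²/√τ) passes reduce it to τ/(4n). With u = x − x^τ, the gap is at least (e^{−u_d} − 1 + u_d)/n for each d. Hence ‖u‖_∞ ≤ √τ, and ‖x − x\*‖_∞ ≤ 5L√τ.

(C) Run (B) for τ = 1, 1/4, 1/16, …. Center the first cube at 0 and each later cube at the previous output. By (A), every cube contains the required minimizer. Stop once 5L√τ ≤ 1/(4T), and return ρ̂ = e^{−x}. The total number of passes is O(L³T). ■

**Lemma 5 (clouds).**

**Proof** Fix a level. Give a cloud P the value Ent(P) + 8L·P(0), a concave function with range in [0, 9L].

Inserting {d, 0} raises the value of P_d from at most 7.4L to 8L. For any other insertion, Pinsker's inequality shows that averaging raises the sum of the two values by at least 1/25. Mixing in the point masses loses at most 18Lβ = 1/50. Every insertion thus gains at least 1/50, so |H_j| ≤ 450nL.

Attach a linear form f_P(s) to each cloud when it is created. Initial clouds get 0. A cloud created by e = {d, 0} gets s_e. Both clouds created from P and P′ by any other pair e get

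$$(1-\beta)\big(f_P(s)+f_{P'}(s)+s_e\big)/2 .$$

By induction, f_P(**1**) ≤ 1/β. Each cloud is replaced at most once, so

$$\sum_Pf_P(s)\le(1-\beta)\sum_Pf_P(s)+\sum_es_e .$$

Let Y(s)_d be twice the sum of f_P(s) over all clouds that d has ever held, at all levels. Its coefficients only grow, and (i) follows.

For (ii), induction and the triangle inequality show that every level-j cloud P of d satisfies

$$\mathbf E_{i\sim P}|z_d-z_i|\le f_P(\theta_j\mathbf 1+s)\le\theta_j/\beta+f_P(s).$$

If d and d′ have level-j clouds at distance at most 1/2, those clouds share mass at least 1/2. Therefore

$$|z_d-z_{d'}|\le K\theta_j/2+Y(s)_d+Y(s)_{d'} . \tag{4}$$

Consider a generator τ^c of 𝒯, and the clouds at the time it was defined. Given d and d′, let j be the first level at which one of them is far from c. Then τ^c_d + τ^c_{d′} ≥ Kθ_j. If j > 1, apply (4) at level j − 1. If j = 1, use Kθ₁ ≥ 1. If there is no such level, apply (4) at level J.

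In every case, the intervals with centers z_d and radii τ^c_d + Y(s)_d intersect pairwise. They therefore have a common point, which may be clipped to [0,1]. Taking convex combinations proves (ii). ■

**Lemma 6 (smoothing).**

**Proof** Let k be a direction with Σ_i k_i = 0, and let X = Σ_i k_i²/π_i. Along k we have |Ent′| ≤ L√X and Ent″ = −X. By the inequality of arithmetic and geometric means,

$$r_d''\le 2L|k_d|\sqrt X-\pi_dX-3L^2k_d^2/\pi_d\le-\tfrac12\big(\pi_dX+k_d^2/\pi_d\big).$$

This proves concavity.

Now fix the saddle point and put ω = τ + b. A bar denotes an average under π. For π′ ∈ Π_q, let

$$k=\pi'-\pi,\qquad \chi_d=\frac{k_d^2}{\pi_d+\pi'_d},\qquad Z=\sum_d(\omega_d+\bar\omega)\chi_d .$$

Let ψ(s) = Ψ_q(w, π + sk, τ) on [0,1]. Since (1−s)π_d ≤ π_d + sk_d ≤ π_d + π′_d, we have ψ″(s) ≤ −Γδ(1−s)Z/2. Hence

$$\psi(0)+\psi(1)-2\psi(\tfrac12)=\int_0^1\min(s,1-s)\,\psi''(s)\,ds\le-\Gamma\delta Z/16 .$$

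As ψ(1/2) ≤ ψ(0) = φ_q(w), this gives ψ(1) ≤ φ_q(w) − ΓδZ/16. Using Γδ·r_d(π′) ≤ Λπ′_d and (1−δ)Γ/16 ≥ 34, we obtain

$$\Psi_q\big((1-\delta)w+\delta(z-a),\pi',\tau\big)\le(1-\delta)\phi_q(w)+\delta\big[\langle\pi',z-a+\Lambda\tau\rangle-34Z\big]. \tag{5}$$

Let u_d be z_d − z̄ clipped to absolute value at most ω_d + ω̄. The hypothesis gives |z_d − z̄ − u_d| ≤ a_d + ā. It follows that

$$z_d-a_d\le\bar z+\bar a+u_d,\qquad \bar u\le2\bar a .$$

Put u′ = u + Λτ, so that |u′_d| ≤ 2(ω_d + ω̄). There are two cases.

- If |k_d| ≥ π_d/8, then χ_d ≥ |k_d|/17, so k_du′_d ≤ 34(ω_d + ω̄)χ_d.
- Otherwise k_du′_d ≤ π_d(|z_d − z̄| + Λτ_d)/8.

The bracket in (5) is therefore at most

$$\bar z+3\bar a+2\Lambda\bar\tau+\tfrac18\sum_d\pi_d|z_d-\bar z| .$$

The last sum is at most V_q(z). Maximizing over π′ proves the claim. ■

**Lemma 7 (one price).**

**Proof** If a sparsifier fails, we use V_t in its place for the analysis. Failure has arbitrarily small inverse-polynomial probability, and all costs are at most n + W, so the effect on the expectation is negligible.

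Let x\* be the indicator of the complement of a fixed optimal cache, with x\*₀ = 0. Write OPT = OPT(1). At the start of pass t, define

$$\Phi_t=\sum_qv_q\phi_q(x)+\sum_{d\in D}(1-x_d).$$

Always x ≤ 1. Choosing the radii τ⁰ shows that Φ₀ ≤ Wη + 2n.

(A) *Loads.* Compare π_q with the distribution that puts η on each real document of q and the rest on 0. The regularizing term of Ψ_q lies in [0,1], so

$$\sum_{d\in D_q}(\pi_{qd}-\eta)(x_d-h_d-\Lambda b_d)\ge-1 .$$

Thus ⟨π_q, h⟩ ≤ 2 + η‖h‖₁. Query q increases ‖h‖₁ by exactly v_q⟨π_q, h⟩. By induction, ‖h‖₁ ≤ nη + 3W ≤ 1/η. Since h_d ≥ η·2^{g_d}, we conclude that g_d ≤ 2J for all d ∈ D.

(B) *One pass.* When q is read, using π_q in the definition of φ_q(x) gives φ_q(w_q) + ⟨π_q, h⟩ ≤ φ_q(x). Summing over the pass yields

$$\sum_qv_q\phi_q(w_q)+\sum_{d\in D}(1-x_d+h_d)\le\Phi_t+n\eta .$$

Here each φ_q is taken at the time q was read, and h is the final toll vector.

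Apply Lemma 5(ii) at the time q was read, with s_e = 1 on retired pairs and s_e = (z_e − θ_e)₊ on live pairs. Since Y only grows and |z_d − y| ≤ 1, the hypothesis of Lemma 6 holds. The new x is at most (1−δ)w_q + δ(z−a), and φ_q does not increase in time. By (A) and Lemma 5(i),

$$\sum_{d\in D}(1+3g_d)a_d\le\kappa\sum_{e\text{ live}}(z_e-\theta_e)_+ .$$

The right side equals the last term of M(z, ξ), because ξ is a maximizer. With E_t = Σ_q v_q⟨π_q, τ_q⟩, Lemma 6 now gives

$$\Phi_{t+1}\le(1-\delta)\Phi_t+n\eta+\delta\big[M(z,\xi)+2\Lambda E_t\big].$$

Since x\* is binary, ⟨π_q, x\*⟩ + V_q(x\*)/2 ≤ max_{d∈D_q} x\*_d. Hence

$$M(z,\xi)\le M(x^*,\xi)\le\mathrm{OPT}-\tfrac14V_t(x^*)+\sum_{e\text{ live}}\xi_e(x^*_e-\theta_e).$$

Multiply the recursion by A_{t+1} and sum over t. Writing A and Φ for the final values,

$$A(\Phi-\mathrm{OPT})\le\Phi_0+\frac{An\eta}{\delta}+2\Lambda\sum_t\alpha_tE_t+\Big[\sum_eU_ex^*_e-\frac14\sum_t\alpha_tV_t(x^*)\Big]-\sum_eU_e\theta_e . \tag{6}$$

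(C) *Pairs cut by the optimum.* Each increment of U_e is at most 1/δ, so U_e ≤ 2/(δθ_e). Given the past, a pair drawn from π_q is separated by x\* with probability V_q(x\*). Therefore

$$\mathbf E\sum_{e\in H_j}x^*_e\le\frac{\delta\theta_j}{8J}\,\mathbf E\sum_t\alpha_tV_t(x^*).$$

Multiply by 2/(δθ_j) and sum over the J levels. The bracket in (6) thus has nonpositive expectation.

(D) *Cost of smoothing.* Let f_{tqj} be the conditional probability that a pair drawn from π_q in pass t is far at level j. The vector τ_q minimizes Σ_d τ_d r_d(π_q) over 𝒯. Comparing it with the current vector Σ_c π_{qc}τ^c gives

$$\langle\pi_q,\tau_q\rangle\le BK\Big(\eta+\sum_j\theta_jf_{tqj}\Big).$$

Every far pair that is drawn is inserted. By Lemma 5,

$$\mathbf E\sum_{t,q}\frac{\alpha_tv_q\delta\theta_j}{8J}f_{tqj}=\mathbf E|H_j|\le450nL .$$

Since Σ_t α_t ≤ A, it follows that 2Λ·**E** Σ_t α_tE_t ≤ 2BAWη + O(nL¹⁰).

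(E) *Retired pairs.* Suppose r pairs are retired. The stopping rule and Lemma 5(i) give

$$\sum_eU_e\theta_e\ge r/\delta\ge A\Lambda Kr\ge A\Lambda\|b\|_1 .$$

The stopping rule also gives 1/A = O(L⁴δ²). Substituting (C)–(E) into (6),

$$\mathbf E\big[\Phi+\Lambda\|b\|_1\big]\le\mathrm{OPT}+O\big(nL^{14}\delta^2+n\eta/\delta+BW\eta\big)=\mathrm{OPT}+O(\varepsilon n).$$

(F) *Rounding.* Write x − Λb = u − u⁻ in positive and negative parts. Put mass η on every element of D_q⁺, and the remainder on a largest coordinate of x − Λb. This shows that

$$\phi_q(x)\ge\max_{d\in D_q}u_d-(n+1)\eta-\eta\|u^-\|_1 .$$

As Wη ≤ 1, we get

$$\sum_qv_q\max_{d\in D_q}u_d+\sum_{d\in D}(1-u_d)\le\Phi+\Lambda\|b\|_1+W(n+1)\eta .$$

The left side is the mean cost of the cache {d : u_d ≤ y} for y uniform in [0,1]. The best prefix costs no more, which proves the first claim.

For the second claim, divide the weights by ν and reduce ε by a constant factor. By Markov's inequality, one run succeeds with probability at least 1/2. Take the best of O(log N) parallel runs. ■

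**Lemma 8 (bisection).**

**Proof** For μ ≥ ν, submodularity of m gives

$$c_\mu(Z\cap S)+c_\nu(Z\cup S)\le c_\mu(Z)+c_\nu(S)-(\mu-\nu)|Z\setminus S| .$$

Now use c_ν(Z ∪ S) ≥ c_ν(S) − e. For μ ≤ ν, exchange union and intersection. The last term is then −(ν−μ)|S ∖ Z|. ■

**Theorem 2 (main result).**

**Proof** Minimizing c_ν on [X, X′] is, up to a constant, a two-tier problem on X′ ∖ X. Its queries are the nonempty sets D_q ∖ X with D_q ⊆ X′. Such problems on disjoint sets of documents can share passes, and together they use Õ(n) words. Empty problems need no work.

Put s = ⌈log₂(2T²)⌉ and ε = 1/(4(s+3)T²). Compute ρ̂ by Lemma 4. For integers i, define

$$\nu_i=e^{i/(2T)},\qquad I_i=\Big\{d:-\tfrac1{4T}<\ln\hat\rho_d-\ln\nu_i\le\tfrac1{4T}\Big\}.$$

By Lemma 1, an optimal cache at price ν_i contains every I_j with j > i and avoids every I_j with j < i. Apply Lemma 7 to the remaining problem on I_i, for all i in parallel. This gives sets R_i such that

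$$c_{\nu_i}(R_i)\le\mathrm{OPT}(\nu_i)+\varepsilon\nu_i|I_i|,\qquad R_{i+1}\subseteq R_i,\qquad R_i\setminus R_{i+1}\subseteq I_i\cup I_{i+1}.$$

Associate the family [R_{i+1}, R_i] with the price interval [ν_i, ν_{i+1}], and perform s rounds of bisection. In a round, solve each family [X, X′] at the midpoint of its interval by Lemma 7, obtaining a set S. Assign [X, S] to the upper half of the interval and [S, X′] to the lower half.

The problems in one round have disjoint document sets. The nonempty ones have prices between Ω(1/n) and O(W), so the size assumptions of Section 3.2 hold. All rounds together take Õ(T) passes, and with high probability every call succeeds. The sets produced form a chain. We output an ordering of which they are all prefixes, and find the missed weights in one more pass.

Fix μ ∈ [ν_i, ν_{i+1}]. Every d ∈ I_i ∪ I_{i+1} has |ln ρ_d − ln μ| ≤ 1/T, and ν_{i+1} ≤ 2μ. So R_i, R_{i+1} and every bisection call within this interval have error at most

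$$e=2\varepsilon\mu\,n_T(\mu).$$

Two applications of Lemma 8 show that [R_{i+1}, R_i] contains a set of cost at most OPT(μ) + 2e. Each bisection on the way to μ loses at most a further e. The final family [X, X′] therefore contains a set Z with c_μ(Z) ≤ OPT(μ) + (s+2)e.

Let ν be the lower end of the final price interval. The set X′ minimizes c_ν up to error e on a family that contains [X, X′]. Also 0 ≤ μ − ν ≤ 2^{−s}μ. Hence

$$c_\mu(X')\le c_\mu(Z)+e+(\mu-\nu)|X'\setminus Z|\le\mathrm{OPT}(\mu)+(s+3)e+2^{-s}\mu\,n_T(\mu).$$

Each of the last two terms is at most μ·n_T(μ)/(2T²). Since X′ is a prefix, (3) follows. ■

**Corollary 3 (consequences).**

**Proof** The prefix Ŝ(μ) shrinks as μ grows, so the sets S_t are nested. The optimal sets of Lemma 1 are nested too, so OPT_λ = Σ_t p_t OPT(μ_t). It suffices to prove (a) and (b) for one price μ > 0, since at price zero the full prefix is optimal.

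(a) Each document counted by n_T(μ) has min(μ, ρ_d) ≥ μ/2. So μ·n_T(μ) ≤ 2·OPT(μ).

(b) A document is counted by n_T(e^uμ) with probability at most 2/(γT), and only if ρ_d ≥ μ/2. There are at most 2·OPT(μ)/μ such documents. By (3), the expected error is at most 4e^γ·OPT(μ)/(γT³), and 4e^γ < 11.

(c) A tiering that respects the capacities |S_t| has storage cost no larger than ours, and total cost at least OPT_λ. Subtracting gives the claim.

(d) For μ strictly between ρ_d and ρ̃_d, document d contributes |μ − ρ_d| to (2) with S = Ŝ(μ). Integrating (2) and (3) over μ gives

$$\tfrac12\|\tilde\rho-\rho\|_2^2\le\frac1{T^2}\int_0^\infty\mu\,n_T(\mu)\,d\mu=\frac{\sinh(2/T)}{T^2}\,\|\rho\|_2^2\le\frac{5}{2T^3}\,\|\rho\|_2^2 .\qquad\blacksquare$$
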